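# Sharp Uniform Convergence of the Fixed-Seed MMD Loss in Conditional Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Distribution Matching (CDM) looks for a design $x$ whose conditional law matches a target. Meidler, Tolkowsky and Zuk bound the error of their plug-in loss at a single design and leave uniform convergence over designs unproved. We determine when it holds for the maximum mean discrepancy (MMD) with Gaussian kernels, designs in $[0,1]^p$, and $n$ seeds shared by all designs. Consider $C^1$ samplers with a fixed bound on the second moment of the Jacobian at each design, and with mean Lipschitz constant at most $\Lambda$. For fixed $p$, their worst-case uniform MMD error is $\sqrt2\min\{1,\kappa/n\}+O(n^{-1/2})$, where

$$\kappa=0\ \ (p=1),\qquad \kappa=\log^*\Lambda\ \ (p=2),\qquad \kappa=\frac{\log\log\Lambda}{\log\frac{p}{p-2}}\ \ (p\ge3).$$

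We also show that (i) a Jacobian moment of order $r\ge2$ guarantees uniform convergence regardless of $\Lambda$ exactly when $r>p$, and (ii) for feasible targets with finite variance, $\kappa/n\to\alpha$ confines empirical minimizers asymptotically to designs within total variation $\alpha$ of the target as the sampler's errors vanish. Every design at distance less than $\alpha$ is the limit for some such sequence of samplers.

## 1 Introduction

A conditional sampler turns a design $x$ and a random seed $\eta$ into an outcome $f(x,\eta)$. In CDM (Meidler et al., 2026), the design is chosen so that the law of this outcome is close to a target $\mathcal G$. The distance is estimated from $n$ seeds. If the same seeds serve for every design, an optimizer may find a design that suits those seeds and has the wrong law.

Meidler et al. assume a second moment for the Jacobian $\partial_xf$ at each design. Their Corollary 1 gives consistency of empirical minimizers provided that the sample loss converges uniformly, in a joint limit where the sample sizes grow and the sampler's errors vanish. They do not prove this proviso, and suggest bounded or sub-Gaussian Jacobians as possible additional assumptions. They also explain that samplers of multimodal laws have rare, very large derivatives. It therefore matters how a guarantee depends on the largest derivative.

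We find this dependence exactly, for Gaussian kernels and $C^1$ samplers on a cube. The key quantity is the number of seeds that one design can *control*, meaning that their outputs differ from those at a nearby point of a fixed grid. We bound this number (Proposition 1) and construct samplers that attain the bound to first order (Proposition 2). This gives the worst-case uniform error (Proposition 3) and, for feasible targets, the possible limits of empirical minimizers up to a boundary case (Proposition 4).

In particular, the five assumptions of Meidler et al. do not imply consistency in any dimension $p\ge2$. It can fail even for samplers whose output is exactly $\mathcal N(x_1,1)$ at every design (Proposition 5).

### 1.1 Related work

**Uniform laws.** For one fixed continuous sampler and a bounded kernel, uniform convergence on a compact set is classical (cf. Jennrich, 1969). This does not cover a sampler that changes with $n$. The standard covering argument (e.g. Shapiro and Nemirovski, 2005) gives an error of order $\sqrt{p\log(np\Lambda)/n}$, so it needs $n\gg p\log\Lambda$. We replace $\log\Lambda$ by $\log\log\Lambda$ or $\log^*\Lambda$ and show that this is optimal. Nguyen et al. (2026) obtain rates from VC-type conditions, which we do not assume. Tian and Royset (2025) refute uniform laws for subdifferentials. Our examples are for the loss itself.

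**Minimum-MMD estimation.** Briol et al. (2019) and Oates (2022) study the consistency of MMD minimizers. Uniformity with respect to the target sample follows from the triangle inequality (Oates, 2022, Lemma 6). The difficulty here is the model sample, which moves with $x$.

**Increment conditions and small sets.** The case $r>p$ is essentially Kolmogorov's continuity criterion; see Talagrand (1990, 2021) for its general theory. For $r\le p$ that criterion fails, and we count how many independent copies can be irregular at one point. Our nested cubes follow the idea behind small sets that contain a copy of every finite configuration (Erdős and Kakutani, 1957; Davies et al., 1960). The logarithmic cutoff used for $r=p$ is the usual device for showing that points have zero capacity.

## 2 Conditional Distribution Matching with Fixed Seeds

### 2.1 Problem formulation

Designs lie in $\mathcal X=[0,1]^p$ and outcomes in $\mathbb R^q$. The kernel $k$ is a convex combination of finitely many Gaussian RBF kernels with fixed bandwidths, so $k(y,y)=1$. Up to normalization, this includes the kernel analyzed by Meidler et al. Write $\varphi$ for its feature map and $\mu_P=\mathbb E_P\varphi(Y)$, so that $\operatorname{MMD}(P,Q)=\|\mu_P-\mu_Q\|$.

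**Assumption 1 (Jacobian moments).** For $r\ge2$, $C\ge1$ and $\Lambda\ge2$, a sampler belongs to $\mathcal F_r(C,\Lambda)$ if it is measurable, is $C^1$ in $x$, and satisfies
$$\sup_x\mathbb E\|\partial_xf(x,\eta)\|_F^r\le C^r,\qquad \mathbb E\sup_x\|\partial_xf(x,\eta)\|_{\rm op}\le\Lambda .$$

The seed space is arbitrary. For $r=2$, the first bound is that of Assumption 3 in Meidler et al., who place no restriction on $\Lambda$.

**Population and sample loss.** Draw independent seeds $\eta_1,\dots,\eta_n$ and an independent target sample $\tilde y_1,\dots,\tilde y_m\sim\mathcal G$, with $n,m\ge2$. Put
$$\mu_x=\mathbb E\varphi(f(x,\eta)),\qquad \hat\mu_x=\frac1n\sum_i\varphi(f(x,\eta_i)),\qquad \hat\mu_{\mathcal G}=\frac1m\sum_j\varphi(\tilde y_j).$$
The true conditional $P_x$ is the law of $f_{\rm true}(x,\eta)$, and the population loss is $\mathcal L(x)=\operatorname{MMD}^2(P_x,\mathcal G)$. The sample loss $\widehat{\mathcal L}(x)$ is the squared-MMD U-statistic or V-statistic of $\{f(x,\eta_i)\}$ and $\{\tilde y_j\}$. All results hold for both. The output and Jacobian errors are
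$$\varepsilon_s^2=\sup_x\mathbb E\|f-f_{\rm true}\|^2,\qquad \varepsilon_g^2=\sup_x\mathbb E\|\partial_xf-\partial_xf_{\rm true}\|_F^2 .$$

**Problem 1 (Uniform error).** Determine
$$\mathcal U_n=\sup_{f\in\mathcal F_r(C,\Lambda)}\ \mathbb E\sup_{x\in\mathcal X}\|\hat\mu_x-\mu_x\|.$$

**Problem 2 (Empirical minimizers).** Determine the possible limits of minimizers of $\widehat{\mathcal L}$ when $n,m\to\infty$ and $\varepsilon_s,\varepsilon_g\to0$.

### 2.2 Preliminaries: iterated logarithms and the joint limit

We write $\log$ for the binary logarithm and $\log_+=\max(\log,0)$. Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\log^*\Lambda=\min\{j:\operatorname{tow}(j)\ge\Lambda\}$. Define
$$\kappa(\Lambda)=\kappa_{p,r}(\Lambda)=\begin{cases}\log\log\Lambda\big/\log\frac p{p-r},&r<p,\\ \log^*\Lambda,&r=p,\\ 0,&r>p.\end{cases}$$

**Assumption 2 (Joint limit).** The quantities $p,q,r,C,k,\mathcal G$ and $f_{\rm true}\in\mathcal F_r(C,\Lambda_0)$ are fixed. As $n\to\infty$, we have $m\to\infty$ and $\kappa(\Lambda_n)/n\to\alpha\in[0,\infty]$.

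A sequence of samplers $f_n$ is *admissible* if $f_n\in\mathcal F_r(2C,\Lambda_n)$ for large $n$ and $\varepsilon_s,\varepsilon_g\to0$. Seeds may carry extra coordinates that $f_{\rm true}$ ignores. For large $n$, admissible samplers satisfy Assumptions 1–5 of Meidler et al. with the fixed Jacobian constant $2C$.

### 2.3 A random switch

The lower bounds use a random function $g(x)\in[0,1]$ that is almost always zero at a given design. Given independent copies of $g$, one can nevertheless find a design that turns on any $J$ of them.

> **Algorithm 1: Switch**
>
> **Input:** scales $s_0>\dots>s_J$ and bumps $\psi_j$ equal to $1$ on $[-s_j,s_j]^p$.
>
> 1. For $j=1,\dots,J$, draw $U_j$ uniformly from $[0,s_{j-1})^p$, independently.
> 2. Set $h_j(x)=\sum_{z\in\mathbb Z^p}\psi_j(x-U_j-s_{j-1}z)$.
> 3. Return $g=1-\prod_j(1-h_j)$.

A level-1 bump of one copy contains a level-2 bump of any other copy, and so on. For a rescaled bump, the $r$-th moment of $\nabla h_j$ has order $s_j^{p-r}/s_{j-1}^p$. Keeping it bounded multiplies $\log(1/s_j)$ by $p/(p-r)$ at each level, which explains the form of $\kappa$.

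### 2.4 Theoretical analysis

Appendix A contains the formal statements and proofs. For fixed $p,r,C$, and uniformly in $\Lambda$, Proposition 3 gives
$$\mathcal U_n=\sqrt2\,\min\{1,\kappa(\Lambda)/n\}+O(n^{-1/2}).\tag{1}$$
For $r=2$, $p\ge3$ and $\Lambda\ge C$, it also gives the dependence on all four parameters, with constants depending only on the kernel:
$$\mathcal U_n\asymp\min\left\{1,\ \sqrt{\frac{p\log(pC)}n}+\frac pn\log_+\frac{\log\Lambda}{\log(pC)}\right\}.\tag{2}$$

The first term of (1) is the largest error that changing $\kappa$ of the $n$ outputs can cause. Minimizers behave as if such changes had been made. Under Assumption 2, for a feasible target with a finite $r$-th moment, they approach $\{x:\operatorname{TV}(P_x,\mathcal G)\le\alpha\}$. Any design with $\operatorname{TV}(P_x,\mathcal G)<\alpha$ can be their limit (Proposition 4).

## 3 Examples

### 3.1 Gaussian location

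Let $P_x=\mathcal N(x_1,1)$ and $\mathcal G=\mathcal N(0,1)$, so the optimal designs have $x_1=0$. With $\Phi$ the normal distribution function, every design with $2\Phi(x_1/2)-1<\alpha$ is a possible limit of the empirical minimizers. If $\alpha>1$ and $m=n$, any design can be the limit for samplers whose law is exact at every $x$ (Proposition 5). Testing the sampler's conditional laws cannot detect this failure.

### 3.2 Few-step samplers

A $K$-step sampler starts from $y_0(\eta)$, computes $y_t=F_t(y_{t-1},x,\eta)$, and returns $y_K$. Suppose each $F_t$ is $C^1$ and $L$-Lipschitz in $y$ and in $x$, for a fixed $L\ge2$. The chain rule gives $\|\partial_xy_K\|_{\rm op}\le2L^K$.

Conversely, any $f$ with $\|\partial_xf\|_{\rm op}\le L^K$ everywhere has this form: take $y_1=L^{1-K}f$ and $y_t=Ly_{t-1}$ thereafter. The lower-bound samplers of Proposition 3 obey their Lipschitz bound everywhere. So under a fixed second-moment bound and for fixed $p\ge3$, the worst-case uniform error of $K$-step samplers is
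$$\sqrt2\min\left\{1,\frac{\log K}{n\log\frac p{p-2}}\right\}+O(n^{-1/2}).$$
Thus $n\gg\log K$ is necessary and sufficient, whereas covering asks for $n\gg K$. For $p=2$ the condition is $n\gg\log^*K$.

## 4 Conclusion

Under a pointwise Jacobian moment, the worst sampler lets a design control about $\kappa(\Lambda)$ seeds. This number determines both the uniform error of the fixed-seed MMD loss and how far its minimizers can stray.

**Limitations and future work.** The lower bounds use constructed samplers, and we do not know how many seeds a trained diffusion model allows a design to control. They concern the fixed-seed loss and its global minimizers. The guided search of Meidler et al. draws fresh seeds at each step and is not covered. We do not treat data-dependent bandwidths, or the boundary case $\operatorname{TV}(P_x,\mathcal G)=\alpha$.

## A Analysis of the Fixed-Seed Loss

### A.1 Setup and notation

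The feature map satisfies $\|\varphi(y)-\varphi(y')\|\le\min\{\sqrt2,L_k\|y-y'\|\}$ for a constant $L_k$. The empirical embedding of $n$ independent draws has mean error at most $n^{-1/2}$. Integrating along a segment and applying Minkowski's inequality gives, for $f\in\mathcal F_r(C,\Lambda)$,
$$\|f(x,\cdot)-f(x',\cdot)\|_{L^r}\le C\|x-x'\|.\tag{3}$$

The V-statistic is $\|\hat\mu_x-\hat\mu_{\mathcal G}\|^2$. The U-statistic is $\frac n{n-1}\|\hat\mu_x-\frac{n-1}n\hat\mu_{\mathcal G}\|^2$ plus a term independent of $x$. In both cases every minimizer $\hat x$ satisfies
$$\|\hat\mu_{\hat x}-\hat\mu_{\mathcal G}\|\le\|\hat\mu_x-\hat\mu_{\mathcal G}\|+2/n\quad\text{for all }x.\tag{4}$$

Let $\Gamma_t=2^{-t}\{0,\dots,2^t-1\}^p$, and let $[x]_t$ be $x$ rounded down coordinatewise to $\Gamma_t$. Both $\|x-[x]_t\|$ and $\|[x]_t-[x]_{t-1}\|$ are at most $\sqrt p\,2^{-t}$.

Fix a smooth $\psi:\mathbb R^p\to[0,1]$ equal to $1$ on $[-1,1]^p$ and supported in $[-2,2]^p$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$.

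We use two published results.

**Bernstein's inequality** (a consequence of Pinelis, 1994, Theorem 3.4). Let $\bar\xi$ be the average of $n$ independent centered vectors in a separable Hilbert space, each with norm at most $H$ and second moment at most $\sigma^2$. Then $\mathbb P(\|\bar\xi\|\ge u)\le2\exp(-nu^2/(2\sigma^2+2Hu/3))$. For $M$ such averages, a union bound gives
$$\mathbb E\max_{l\le M}\|\bar\xi_l\|\lesssim\sigma\sqrt{\log(2M)/n}+H\log(2M)/n.\tag{5}$$

**Weak convergence** (Simon-Gabriel et al., 2023). For our kernels and probability measures $Q_j,Q$ on $\mathbb R^q$, $\operatorname{MMD}(Q_j,Q)\to0$ if and only if $Q_j\to Q$ weakly.

### A.2 A design controls few seeds

**Proposition 1 (Controlled seeds).** Let $f\in\mathcal F_r(C,\Lambda)$ and $\theta=r/p$. There is $c_\theta\ge64$, equal to $64$ when $\theta\le2/3$, such that the following holds for $t_0=\lceil c_\theta\log(2n^3pC)\rceil$. With probability at least $1-2/n$, every $x\in\mathcal X$ satisfies
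$$\#\{i:\|f(x,\eta_i)-f([x]_{t_0},\eta_i)\|>1/n\}\le N^*.$$
Here $N^*=\kappa(\Lambda)$ if $r\ge p$, and otherwise
$$N^*=\frac{3p}r+\frac{\log_+(\log\Lambda/\log(pC))}{\log\frac p{p-r}}\le\frac{3p}r+\kappa(\Lambda).$$

*Proof.* Put $b=\log(2n^3pC)\ge4$ and
$$w(t)=4\log t+b,\qquad v(t)=t-w(t),\qquad u(t)=t-2w(t).$$
Since $t_0\ge\max(256,64b)$, on $[t_0,\infty)$ we have $w(t)\le t/4$, and $u,v$ are increasing. Choose $c_\theta$ so that on this range also
$$\theta w(t)\ge8\log\tfrac1{1-\theta}\ \text{ if }\theta<1,\qquad \theta v(t)\ge t\ \text{ if }\theta>1.\tag{6}$$
For $\theta\le2/3$ the value $64$ suffices, because $w\ge36$ and $\log\frac1{1-\theta}\le3\theta$.

*Step 1: Jumps.* For $t>t_0$, say that seed $i$ *jumps at* $(x,t)$ if
$$\|f([x]_t,\eta_i)-f([x]_{t-1},\eta_i)\|>1/(nt^2).$$
This event depends on $x$ only through $[x]_t$. By continuity and telescoping, a seed that never jumps at $x$ satisfies $\|f(x,\eta_i)-f([x]_{t_0},\eta_i)\|\le1/n$. By (3) and Markov's inequality, a jump has probability at most
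$$(C\sqrt p\,nt^22^{-t})^r\le\frac{2^{-rv(t)}}{2n^2t^2}.$$

With probability at least $1-1/n$, all $n$ maps $f(\cdot,\eta_i)$ are $n^2\Lambda$-Lipschitz. A jump at level $t$ then forces $n^2\Lambda\sqrt p\,2^{-t}>1/(nt^2)$, and hence
$$v(t)<\log\Lambda.\tag{7}$$

*Step 2: Simultaneous jumps.* A *pattern* consists of distinct seeds $i_1,\dots,i_l$, levels $t_0<t_1\le\dots\le t_l$, and a point $z\in\Gamma_{t_l}$. It *occurs* if seed $i_j$ jumps at $(z,t_j)$ for every $j$. Call it *rare* if $r\sum_jv(t_j)\ge pt_l$.

The seeds are independent, so their jump probabilities multiply. For a rare pattern, the factor $2^{-r\sum_jv(t_j)}$ cancels the $2^{pt_l}$ choices of $z$. The probability that some rare pattern occurs is therefore at most
$$\sum_{l\ge1}n^l\Big(\sum_{t>t_0}\frac1{2n^2t^2}\Big)^l\le\sum_{l\ge1}(2n)^{-l}\le\frac1n.$$
From now on, assume that no rare pattern occurs and that (7) holds for all jumps.

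*Step 3: A recurrence.* Fix $x$, and suppose $N$ seeds jump there. Choose one jump level for each and sort them as $t_1\le\dots\le t_N$. Put $S_l=\theta\sum_{j\le l}v(t_j)$. Each prefix gives a pattern that occurs, so
$$S_l<t_l\qquad(l\le N).$$
If $\theta>1$, the case $l=1$ contradicts (6), so $N=0$.

Let $\theta\le1$ and $l_0=\lceil4/(3\theta)\rceil\le3/\theta$. Then $S_l\ge\frac34\theta lt_0\ge t_0$ for $l\ge l_0$. For $l>l_0$, monotonicity of $v$ gives
$$S_{l-1}=S_l-\theta v(t_l)\le S_l-\theta v(S_l)=(1-\theta)S_l+\theta w(S_l).\tag{8}$$
Also $v(S_N)\le v(t_N)<\log\Lambda$ if $N\ge l_0$.

*Step 4: The case $\theta<1$.* Write $S'$ for the right side of (8). Since $S'\ge(1-\theta)S_l$, (6) gives
$$w(S')\ge w(S_l)-4\log\tfrac1{1-\theta}\ge(1-\theta/2)\,w(S_l).$$
Hence
$$u(S_{l-1})\le u(S')\le(1-\theta)S_l+\theta w(S_l)-(2-\theta)w(S_l)=(1-\theta)u(S_l).$$
We have $u(S_{l_0})\ge t_0/2\ge\log(pC)$. If $N>l_0$, iteration yields
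$$(1-\theta)^{-(N-l_0)}\log(pC)\le u(S_N)\le v(S_N)<\log\Lambda,$$
so $N\le N^*$.

*Step 5: The case $\theta=1$.* Since $\log^*\Lambda\ge1$, we may assume $N\ge l_0=2$. For $l>2$, (8) and $b\le S_{l-1}/2$ give $S_l\ge2^{S_{l-1}/8}$. As $S_{l-1}\ge64$, it follows that $S_l/16\ge2^{S_{l-1}/16}$. Starting from $S_2/16\ge16=\operatorname{tow}(3)$, we obtain
$$\operatorname{tow}(N+1)\le S_N/16\le v(S_N)<\log\Lambda.$$
Thus $N\le\log^*\Lambda$. ∎

### A.3 A switch that attains the bound

**Proposition 2 (Switch).** Let $2\le r\le p$. There is $B_0(p,r)\ge2$ with the following property. For $B\ge B_0$ and every integer
$$1\le J\le\min\{B,\ \kappa(\Lambda)-\kappa(B^{12})-1\},$$
there is a random smooth $g:\mathbb R^p\to[0,1]$ such that:

(a) For every $x$, $\mathbb P(g(x)\ne0)\le1/B$ and $\|\nabla g(x)\|_{L^r}\le1/B$.

(b) Every realization satisfies $\sup_x\|\nabla g(x)\|\le\Lambda/B$.

(c) Let $g_1,\dots,g_N$ be independent copies. With probability at least $1-N^2/B$, the following holds for all $I\subseteq\{1,\dots,N\}$ with $1\le|I|\le J$ simultaneously. Every closed axis-parallel cube of side $2/B$ contains a point $x$ with $g_i(x)=\mathbf 1\{i\in I\}$ for all $i$.

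*Proof.* Let $s_0=1/B$. For $j\le J$ we construct a smooth $\psi_j:\mathbb R^p\to[0,1]$, equal to $1$ on $[-s_j,s_j]^p$ and supported in $[-R_j,R_j]^p$, with
$$\Big(\frac{4R_j}{s_{j-1}}\Big)^p\le B^{-2},\qquad s_{j-1}^{-p}\int\|\nabla\psi_j\|^r\le B^{-2r},\qquad \|\nabla\psi_j\|_\infty\le\frac\Lambda{B^2}.\tag{9}$$
The estimates below hold once $B_0$ is large enough.

*Step 1: Bumps for $r<p$.* Put $\lambda=p/(p-r)$ and
$$s_j=B^{3-4\lambda^j},\qquad R_j=2s_j,\qquad \psi_j(x)=\psi(x/s_j).$$
Then $s_j^{p-r}=s_{j-1}^pB^{-3r}$. The first quantity in (9) equals $8^p(s_jB^{-3})^r\le8^pB^{-8}$. The second equals $B^{-3r}\int\|\nabla\psi\|^r$. The third is at most $\|\nabla\psi\|_\infty B^{4\lambda^J-3}$, and the condition on $J$ gives $B^{12\lambda^J}\le\Lambda$. This proves (9).

*Step 2: Bumps for $r=p$.* Write $s=s_{j-1}\le1/B$ and put
$$T=s^{-10},\qquad R_j=s^3,\qquad s_j=\exp(-s^{-11}),\qquad \psi_j(x)=\chi\big(T^{-1}\ln(R_j/\|x\|)\big),$$
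with $\psi_j(0)=1$. This function equals $1$ on the ball of radius $\rho=s^3e^{-T}\ge s_j/s\ge\sqrt p\,s_j$. Its gradient is supported on $\rho\le\|x\|\le R_j$ and has norm at most $2/(T\|x\|)$.

The first quantity in (9) is $(4s^2)^p\le16B^{-4}$. In polar coordinates, the second is at most $c_ps^{-p}T^{1-p}\le c_ps^{4p}$, where we used $p\ge2$. The third is at most $1/s_j$.

To bound the latter, note that $s_j^{-12}\le2^{s_{j-1}^{-12}}$ when $B\ge18$. Since $s_0^{-12}=B^{12}$,
$$B^2/s_j\le s_j^{-12}\le\operatorname{tow}\big(J+\log^*(B^{12})\big)\le\operatorname{tow}(\log^*\Lambda-1)<\Lambda.$$
Again (9) holds.

*Step 3: Moments.* Apply Algorithm 1. By (9), $s_j\le R_j\le s_{j-1}/4$, so the translates forming $h_j$ have disjoint supports. Averaging over $U_j$ gives $\mathbb P(h_j(x)\ne0)\le B^{-2}$ and $\|\nabla h_j(x)\|_{L^r}\le B^{-2}$. Claims (a) and (b) follow from $\|\nabla g\|\le\sum_j\|\nabla h_j\|$ and $J\le B$.

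*Step 4: Nested cubes.* The level-$j$ supports of two copies meet with probability at most $(4R_j/s_{j-1})^p\le B^{-2}$. So with probability at least $1-N^2/B$, the $N$ supports at each level are pairwise disjoint.

On this event, list $I$ as $i_1,\dots,i_J$, with repetitions if needed. The given cube $Q_0$ has half-side $s_0$. Suppose $Q_{j-1}$ has half-side $s_{j-1}$. Copy $i_j$ has a level-$j$ bump centered within sup-distance $s_{j-1}/2$ of the center of $Q_{j-1}$. Let $Q_j\subseteq Q_{j-1}$ be the cube of half-side $s_j$ around that bump's center.

Take $x\in Q_J$. For each $j$, the function $h_j$ of copy $i_j$ equals $1$ at $x$, and that of every other copy vanishes there. This proves (c). ∎

### A.4 The uniform error

**Proposition 3 (Sharp rate).**

(i) Equation (1) holds for all $n\ge2$ and $\Lambda\ge2$, with an implied constant depending only on $p,r,C,k$.

(ii) For $r=2$, $p\ge3$ and $\Lambda\ge\max(2,C)$, equation (2) holds with constants depending only on the weights and bandwidths of $k$.

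Both lower bounds are attained by samplers with $\|\partial_xf\|_{\rm op}\le\Lambda$ everywhere.

*Proof.* *Step 1: The grid.* With $t_0$ from Proposition 1, we claim that
$$\mathbb E\max_{z\in\Gamma_{t_0}}\|\hat\mu_z-\mu_z\|\lesssim\sqrt{pa/n},\qquad a=\lceil\log(2pC)\rceil,\tag{10}$$
with a constant depending only on $k$ and $c_\theta$. The left side is at most $\sqrt2$, so we may assume $pa\le n$.

Use the levels $\tau_j=\min(2^ja,t_0)$, stopping when $t_0$ is reached. Their sum is at most $3t_0$. Telescope $\hat\mu_z-\mu_z$ along the points $[z]_{\tau_j}$. Term $j$ ranges over at most $2^{p\tau_j}$ averages of centered vectors of norm at most $3$. For $j=0$ we may take $\sigma=1$ in (5). For $j\ge1$, (3) allows
$$\sigma\le L_kC\sqrt p\,2^{-\tau_{j-1}}\le L_k2^{1-2^{j-1}}.$$
Summing (5) over $j$ gives $O(\sqrt{pa/n}+pt_0/n)$. Finally, $t_0\lesssim a+\log(n/p)$ and $\log(n/p)\le2\sqrt{n/p}$, which proves (10).

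*Step 2: Upper bounds.* On the event of Proposition 1, every $x$ and its grid point $z=[x]_{t_0}$ satisfy
$$\|\hat\mu_x-\hat\mu_z\|\le(\sqrt2N^*+L_k)/n,\qquad \|\mu_x-\mu_z\|\le L_k/n.$$
The complementary event contributes at most $2\sqrt2/n$ to the expectation. Therefore
$$\mathcal U_n\le\min\big\{\sqrt2,\ \sqrt2N^*/n+O(\sqrt{pa/n})\big\}.$$
This is the upper bound in (i). For (ii), use $c_\theta=64$ and $\log\frac p{p-2}\ge2/p$.

*Step 3: Switching seeds.* The lower bound in (i) is trivial if $r>p$, so let $r\le p$. Choose $d\le n$ disjoint blocks of $p'\ge r$ coordinates, and put
$$B=B_0(p',r)\,n^4,\qquad J=\min\big\{n,\lfloor\kappa_{p',r}(\Lambda)-\kappa_{p',r}(B^{12})-1\rfloor\big\}.$$
We show that
$$\mathcal U_n\ge\sqrt2\min\{1,dJ/n\}-O(1/n),\tag{11}$$
with a constant depending only on $k$. This is trivial if $J\le0$.

Otherwise, let the seed contain independent switches $g^{(1)},\dots,g^{(d)}$, each acting on its own block. Set
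$$f=n\Big(1-\prod_l(1-g^{(l)})\Big)e_1.$$
Since $nd\le B$, parts (a) and (b) of Proposition 2 give $f\in\mathcal F_r(1,\Lambda)$, with the Lipschitz bound holding everywhere.

Cover the first $N=\min(n,dJ)$ seeds by $d$ nonempty sets of size at most $J$, and apply (c) in each block. With probability at least $1-1/n$, some design has $N$ outputs equal to $ne_1$ and all others equal to $0$. Now (11) follows from $\|\mu_x-\varphi(0)\|\le\sqrt2d/B$ and $\|\varphi(ne_1)-\varphi(0)\|=\sqrt2-O(1/n)$.

Taking $d=1$ and $p'=p$ proves (i), since $\kappa(B^{12})=O(\log n)$.

*Step 4: The first term of (2).* Put $A=\log(pC)$ and $\varrho=1/(10C)$. A ball of radius $2\varrho$ has volume at most $(10\varrho/\sqrt p)^p$. So a maximal $2\varrho$-separated set $\{z_l\}\subset\mathcal X$ has $M\ge(C\sqrt p)^p\ge2^{pA/2}$ points.

Let the seed consist of independent fair bits $\xi_l$, and set
$$f=\tfrac1{20}\sum_l\xi_l\,\chi(1-\|x-z_l\|/\varrho)\,e_1.$$
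Its Jacobian has norm at most $C\le\Lambda$. The error at $z_l$ is $\|\varphi(e_1/20)-\varphi(0)\|\,|\bar\xi_l-\frac12|$, where the $n\bar\xi_l$ are independent $\operatorname{Bin}(n,\frac12)$ variables. The standard estimate $\mathbb E\max_{l\le M}|\bar\xi_l-\frac12|\gtrsim\min\{1,\sqrt{\log M/n}\}$ gives
$$\mathcal U_n\gtrsim\min\{1,\sqrt{pA/n}\}.\tag{12}$$

*Step 5: The second term of (2).* By (12), we may assume $p\le n$ and $D:=\log(\log\Lambda/A)>0$. Apply (11) with $p'=3$ and $d=\lfloor p/3\rfloor\ge p/5$. Here
$$\kappa_{3,2}(\Lambda)-\kappa_{3,2}(B^{12})=\frac{D-\log(12\log B/A)}{\log3},$$
and $\log B\lesssim A(1+\log(n/p))$. Hence
$$\mathcal U_n\ge c\min\{1,pD/n\}-c'\sqrt{p/n}.$$
By (12), the subtracted term is at most a constant times $\mathcal U_n$. So $\mathcal U_n\gtrsim\min\{1,pD/n\}$, which together with (12) proves (ii). ∎

### A.5 Consequence for empirical minimizers

**Proposition 4 (Possible limits).** Under Assumption 2, suppose that $\mathcal G=P_{x^\star}$ for some $x^\star\in\mathcal X$, and that $\mathcal G$ has a finite $r$-th moment. Let $\mathcal B_\alpha=\{x:\operatorname{TV}(P_x,\mathcal G)\le\alpha\}$.

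(i) For every admissible sequence, $\sup_{\hat x\in\arg\min\widehat{\mathcal L}}\operatorname{dist}(\hat x,\mathcal B_\alpha)\to0$ in probability.

(ii) If $\operatorname{TV}(P_{x^\dagger},\mathcal G)<\alpha$, there is an admissible sequence for which, with probability tending to one, every minimizer satisfies $\|\hat x-x^\dagger\|_\infty\le2/n$.

*Proof.* *Step 1: Confinement.* Apply (4) with $x=x^\star$. Since $\|\mu_{x^\star}-\mu_{\mathcal G}\|\le L_k\varepsilon_s$, we get $\sup_{\hat x}\|\hat\mu_{\hat x}-\mu_{\mathcal G}\|\to0$ in probability. The grid error in (10) also tends to zero in probability.

Place all experiments on one probability space. Every subsequence has a further one along which, almost surely, both convergences hold and the event of Proposition 1 eventually holds. Fix such an outcome. By compactness, it suffices to show that any limit $x$ of minimizers $\hat x_n$ lies in $\mathcal B_\alpha$.

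Put $z_n=[\hat x_n]_{t_0}$, so $z_n\to x$. Then
$$\|\hat\mu_{z_n}-\mu_{P_x}\|\le\|\hat\mu_{z_n}-\mu_{z_n}\|+L_k\varepsilon_s+L_kC\|z_n-x\|\to0.$$
The empirical laws at $z_n$ thus converge weakly to $P_x$, while those at $\hat x_n$ converge weakly to $\mathcal G$.

For Lipschitz $h:\mathbb R^q\to[0,1]$, Proposition 1 shows that the two empirical means of $h$ differ by at most $(N^*+\operatorname{Lip}h)/n$. In the limit, $|\mathbb E_{P_x}h-\mathbb E_{\mathcal G}h|\le\alpha$. The supremum over such $h$ is the total variation distance, which proves (i).

*Step 2: The sampler for (ii).* Here $\alpha>0$, so $r\le p$. Let $\tau=\operatorname{TV}(P_{x^\dagger},\mathcal G)$. Using a maximal coupling, add to the seed a variable $W\sim\mathcal G$ with $\mathbb P(W\ne f_{\rm true}(x^\dagger,\eta))=\tau$.

Choose $y_0$ with $\mathcal G(\{y_0\})=0$. For $\gamma\in(0,1)$, let
$$\delta(\gamma)=\inf\{\operatorname{MMD}(Q,\mathcal G):Q(\{y_0\})\ge\gamma/2\}.$$
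This is positive: otherwise such measures $Q$ would converge weakly to $\mathcal G$, and the portmanteau theorem would give $\mathcal G(\{y_0\})\ge\gamma/2$. Choose $\gamma_n\to0$ so slowly that $n\gamma_n\to\infty$ and $\delta(\gamma_n)\sqrt{\min(n,m)}\to\infty$.

Add to the seed an independent $\xi\sim\operatorname{Bernoulli}(\gamma_n)$ and an independent switch $g$ with
$$B=n^{2r},\qquad J=\min\{n,\lfloor\kappa(\Lambda_n)-\kappa(B^{12})-1\rfloor\}.$$
Then $J/n\to\min(1,\alpha)$, and $J=n$ eventually if $\alpha>1$. In particular $J\ge1$ and $\Lambda_n\ge B^{12}$ for large $n$. With $\zeta(x)=\psi(n(x-x^\dagger))$, define
$$\tilde f=(1-\xi)f_{\rm true}+\xi y_0,\qquad f_n=\tilde f+\zeta g\,(W-\tilde f).$$

*Step 3: Admissibility.* Let $V(x)=\|W\|+\|y_0\|+\|f_{\rm true}(x,\eta)\|$. Comparing with $x^\star$ shows that $\sup_x\mathbb EV(x)^r$ and $\mathbb E\sup_xV(x)$ are finite.

The event $\{\xi=1\}\cup\{g(x)\ne0\}$ is independent of $(\eta,W)$ and has probability at most $\gamma_n+1/B$. The difference $f_n-f_{\rm true}$ vanishes off this event and has norm at most $V(x)$, so $\varepsilon_s\to0$. Next,
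$$\partial_xf_n=(1-\zeta g)(1-\xi)\,\partial_xf_{\rm true}+(W-\tilde f)\,\nabla(\zeta g)^\top.$$
We have $\|\nabla(\zeta g)(x)\|_{L^r}\le1/B+O(nB^{-1/r})=O(1/n)$. By independence, the second summand therefore has $L^r$ norm $O(1/n)$, uniformly in $x$.

It follows that $\|\partial_xf_n\|_{L^r}\le C+o(1)$ and $\varepsilon_g\le C\sqrt{\gamma_n+1/B}+o(1)$. Finally,
$$\mathbb E\sup_x\|\partial_xf_n\|_{\rm op}\le\Lambda_0+O(\Lambda_n/B+n)\le\Lambda_n$$
for large $n$.

*Step 4: Locating the minimizers.* Let
$$I=\{i:\xi_i=1\text{ or }W_i\ne f_{\rm true}(x^\dagger,\eta_i)\}.$$
Then $|I|/n\to\tau$ in probability, and $1\le|I|\le J$ with probability tending to one. The set $\{x\in\mathcal X:\|x-x^\dagger\|_\infty\le1/n\}$ contains a cube of side $2/B$. By Proposition 2(c), with probability tending to one it contains a design $x'$ at which the switches in $I$ equal $1$ and the others vanish.

At $x'$, output $i$ equals $W_i$ if $i\in I$. Otherwise it is within $(\sqrt p/n)\operatorname{Lip}f_{\rm true}(\cdot,\eta_i)$ of $W_i$. The $W_i$ are independent draws from $\mathcal G$, so $\|\hat\mu_{x'}-\mu_{\mathcal G}\|=O_P(n^{-1/2})$. By (4),
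$$\sup_{\hat x}\|\hat\mu_{\hat x}-\mu_{\mathcal G}\|=O_P(\min(n,m)^{-1/2}).$$

With probability tending to one, at least $n\gamma_n/2$ seeds have $\xi_i=1$. These seeds output $y_0$ wherever $\zeta=0$, so all such designs have $\|\hat\mu_x-\mu_{\mathcal G}\|\ge\delta(\gamma_n)$. By the choice of $\gamma_n$, with probability tending to one none of them is a minimizer. ∎

**Corollary 1 (Uniform convergence in the joint limit).** Fix $p,q,r,C,k$, and let $m\to\infty$ and $\kappa(\Lambda_n)/n\to\alpha$. Then $\sup_x|\widehat{\mathcal L}(x)-\mathcal L(x)|\to0$ in probability for every truth, target and admissible sequence if and only if $\alpha=0$. In particular, it holds for every choice of $\Lambda_n$ if and only if $r>p$.

*Proof.* Every MMD is at most $\sqrt2$, and the U- and V-statistics differ by at most $2/n+2/m$. Hence, with $\mathcal U_n$ taken for $\mathcal F_r(2C,\Lambda_n)$,
$$\mathbb E\sup_x|\widehat{\mathcal L}-\mathcal L|\le2\sqrt2\,(\mathcal U_n+L_k\varepsilon_s+m^{-1/2})+2/n+2/m.$$
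This tends to zero when $\alpha=0$, by (1).

If $\alpha>0$, take the model of Section 3.1 in the first output coordinate, and apply Proposition 4(ii) with a small $x_1^\dagger>0$. The minimizers converge to a design with positive loss, whereas $\min\mathcal L=0$. This excludes uniform convergence. The last claim follows because $\kappa$ vanishes for $r>p$ and is unbounded otherwise. ∎

### A.6 Exact samplers

**Proposition 5 (Failure with the exact law).** Under Assumption 2, let $q=1$, $f_{\rm true}=x_1+Z_0$ with $Z_0\sim\mathcal N(0,1)$, $\mathcal G=\mathcal N(0,1)$, $m=n$ and $\alpha>1$. For every $x^\dagger\in\mathcal X$, the conclusion of Proposition 4(ii) holds with samplers satisfying $f_n(x,\eta)\sim\mathcal N(x_1,1)$ for all $x$.

*Proof.* *Step 1: The sampler.* Put $M=n^2$, $B=n^{6r}$ and $J=n$, which Proposition 2 allows for large $n$. The seed consists of $Z=(Z_0,\dots,Z_M)\sim\mathcal N(0,I)$ and independent switches $g^{(1)},\dots,g^{(M)}$. With $\zeta$ as before, set
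$$\omega=\Big(1-\zeta\sum_lg^{(l)},\ \zeta g^{(1)},\dots,\zeta g^{(M)}\Big),\qquad f_n=x_1+\langle\omega/\|\omega\|,Z\rangle.$$
The coordinates of $\omega$ sum to one, so $\|\omega\|\ge(M+1)^{-1/2}$. Since $\omega$ is independent of $Z$, the law of $f_n$ is exact and $\varepsilon_s^2\le4M/B$. Moreover,
$$\|\partial_xf_n-\partial_xf_{\rm true}\|\le2\sqrt{M+1}\,\|Z\|\sum_l\|\nabla(\zeta g^{(l)})\|.$$
The right side has $L^r$ norm $O(n^5B^{-1/r})=O(1/n)$. Its supremum over $x$ has mean $O(n^4(\Lambda_n/B+n))=o(\Lambda_n)$. The sequence is therefore admissible.

*Step 2: Copying the target sample.* With probability tending to one, $\max_i|\tilde y_i|\le\sqrt{2\ln n}$. Given such a target sample, each candidate $x_1^\dagger+Z_{i,l}$ falls within $n^{-3/4}$ of $\tilde y_i$ with probability at least $n^{-7/4-o(1)}$. Each seed has $n^2$ independent candidates. So with probability tending to one, every seed $i$ has a successful candidate $l_i\ge1$.

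Apply Proposition 2(c) to all $nM$ switches, with $I=\{(i,l_i):i\le n\}$. With probability tending to one, it gives a design $x'$ with $\|x'-x^\dagger\|_\infty\le1/n$ at which output $i$ is $x_1'+Z_{i,l_i}$. By (4), every minimizer then has $\|\hat\mu_{\hat x}-\hat\mu_{\mathcal G}\|=O(n^{-3/4})$.

*Step 3: All other designs do worse.* Where $\zeta=0$, the sample is $\{x_1+Z_{i,0}\}$. The kernel is translation invariant, so $\|\hat\mu_x\|=\|\hat\nu\|$, where $\hat\nu=\frac1n\sum_i\varphi(Z_{i,0})$. Hence all these designs satisfy
$$\|\hat\mu_x-\hat\mu_{\mathcal G}\|\ge\big|\,\|\hat\nu\|-\|\hat\mu_{\mathcal G}\|\,\big|.$$
Expanding both norms around $\mu_{\mathcal G}\neq0$ gives
$$\|\hat\nu\|-\|\hat\mu_{\mathcal G}\|=\frac1{n\|\mu_{\mathcal G}\|}\sum_i\big(\mu_{\mathcal G}(Z_{i,0})-\mu_{\mathcal G}(\tilde y_i)\big)+O_P(1/n).$$
The function $\mu_{\mathcal G}$ is bounded, continuous and nonconstant. So $\sqrt n$ times this difference converges in law to a nondegenerate normal variable. Its absolute value therefore exceeds $n^{-2/3}$ with probability tending to one, and by Step 2 no design with $\zeta=0$ is then a minimizer. ∎
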